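# Sharp Dimension and Entropy Bounds for Variational–Hemivariational Inequalities with Dilated and Translated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the set of states of an elliptic variational–hemivariational inequality can be when a control dilates and translates the constraint set. The operator is strongly monotone and Lipschitz, the usual smallness condition holds, and the load is fixed. For $K(p)=c(p)K+d(p)\theta$, $p\in[0,1]$, with Lipschitz coefficients $c>0$ and $d$, the set of states has Hausdorff dimension at most $4/3$ and is covered by $O(\varepsilon^{-3/2})$ balls of radius $\varepsilon$. Each exponent is attained, with $C^1$ coefficients, by a frictionless problem of plane linear elasticity with a position-dependent contact law. We also find both sharp exponents for $k$ scalar controls and $m>k$ coefficients.

**Keywords** Continuous dependence · Optimal control · Variational–hemivariational inequality · Metric entropy · Hausdorff dimension

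**Mathematics Subject Classification** 47J20 · 49J40 · 74M15 · 28A78 · 41A46

## 1 Introduction

This paper concerns the limits of quantitative continuous dependence for variational–hemivariational inequalities with a moving constraint. We prove upper bounds in a reflexive Banach space and attain them in a contact problem.

Unique solvability for this class of inequalities was proved in [12]. Sofonea [15] studied continuous dependence and optimal control for dilated constraint sets, and Xiao and Sofonea [18] treated general Mosco perturbations. Jiang and Zeng [8] considered the family $K(p)=c(p)K+d(p)\theta$, with linear or nonlinear coefficients, and obtained continuity of the state and existence of optimal controls. We ask how far this continuity can be strengthened.

We allow several translations. Let $X$ be a reflexive Banach space, $K\subset X$, $\theta_2,\dots,\theta_m\in X$, and put
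$$K_z=z_1K+z_2\theta_2+\dots+z_m\theta_m,\qquad z\in\mathbb R^m_+:=(0,\infty)\times\mathbb R^{m-1}.$$
The data $A\colon X\to X^*$, $\varphi\colon X\times X\to\mathbb R$ and $j\colon X\to\mathbb R$ satisfy the hypotheses of [8], recalled in (2)–(6) below. The load $f\in X^*$ is fixed.

**Problem 1** Given $z\in\mathbb R^m_+$, find $u=u(z)\in K_z$ such that
$$\langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u;v-u)\ge\langle f,v-u\rangle\qquad\forall v\in K_z.$$

A control $p\in\mathcal P_{ad}=[0,1]^k$, $1\le k\le m$, acts through a map $\zeta\colon\mathcal P_{ad}\to\mathbb R^m_+$. The set of states is
$$\mathcal U=\{u(\zeta(p)):p\in\mathcal P_{ad}\}.$$
The family of [8] corresponds to $m=2$ and $\zeta=(c,d)$.

The classical stability estimate for a Lipschitz moving constraint is Hölder continuity of order $1/2$, see [19]. It bounds the dimension of $\mathcal U$ by $2k$. For finite-dimensional strongly convex minimization, differentiability at almost every parameter is known under a joint semiconvexity assumption [14], but for $k<m$ the set $\zeta(\mathcal P_{ad})$ is null. Tikhonov paths of infinite length were constructed by Torralba and by Bolte and Pauwels, see [2]. Their length accumulates as the regularization vanishes, whereas Problem 1 is uniformly strongly monotone.

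In the first part of the paper we prove that, for Lipschitz $\zeta$, the Hausdorff dimension of $\mathcal U$ is at most $D_H$ and $\mathcal U$ is covered by $O(\varepsilon^{-D_E})$ balls of radius $\varepsilon$, where
$$D_H=\frac{2km}{k+m},\qquad D_E=\sum_{l=0}^{m-1}2^{-\lfloor l/k\rfloor}.\tag{1}$$
For one control these numbers are $2m/(m+1)$ and $2-2^{1-m}$. If $\zeta$ is of class $C^{1,1}$, both can be replaced by $k$. The number $D_H$ coincides with Kaufman's distortion exponent [10] for maps in $W^{1,2m}(\mathbb R^m)$. His theorem does not apply here, since $u$ need not belong to $W^{1,r}$ for any $r>2$ (Remark 19).

In the second part we show that both exponents are sharp for all $k<m$, with $\zeta$ of class $C^1$. The examples are frictionless cases of the contact problem of [8, 12], with a contact law that depends measurably on position. For $k=1$, $m=2$ we also show that $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ with $\alpha<1$. To our knowledge, the bounds (1) and the examples are new.

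Section 2 collects notation. Section 3 reduces the problem to a monotone map in $\mathbb R^m$. The upper bounds are proved in Sect. 4 and applied to optimal control in Sect. 5. The examples are constructed in Sect. 6.

## 2 Preliminaries

We write $j^0$ and $\partial j$ for the Clarke directional derivative and subdifferential [5]. The closed unit ball of $\mathbb R^m$ is $\mathbb B$, and $\dim_H$ denotes Hausdorff dimension. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the points and scales under consideration, and $a\asymp b$ means $a\lesssim b\lesssim a$.

**Definition 2** For a subset $S$ of a normed space, $\mathcal N(S,r)$ is the least number of closed balls of radius $r$ with centres in $S$ that cover $S$. The upper box dimension of $S$ is $\limsup_{r\to0}\log\mathcal N(S,r)/\log(1/r)$.

**Lemma 3** (John [9]) *If $M\subset\mathbb R^m$ is compact and convex with nonempty interior, there are $\bar\mu\in\mathbb R^m$ and a symmetric positive definite matrix $W$ such that $\bar\mu+W\mathbb B\subset M\subset\bar\mu+mW\mathbb B$.*

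**Lemma 4** (Mass distribution principle [6]) *Suppose that $S$ carries a Borel probability measure for which every Borel set of sufficiently small diameter $r$ has mass at most $Cr^s$. Then $\dim_HS\ge s$.*

## 3 Unique Solvability and the Reaction Map

Our hypotheses on the data are the following.

$$K\text{ is nonempty, closed and convex.}\tag{2}$$

$$\begin{cases}\text{There are }\alpha_A,L_A>0\text{ such that, for all }u,v\in X,\\ \langle Au-Av,u-v\rangle\ge\alpha_A\|u-v\|^2,\qquad\|Au-Av\|\le L_A\|u-v\|.\end{cases}\tag{3}$$

$$\begin{cases}\text{(a) }\varphi(u,\cdot)\text{ is convex, l.s.c. and positively homogeneous, and }\varphi(u,u)\ge0.\\ \text{(b) }\varphi(u_1,v_2)-\varphi(u_1,v_1)+\varphi(u_2,v_1)-\varphi(u_2,v_2)\le\alpha_\varphi\|u_1-u_2\|\|v_1-v_2\|.\end{cases}\tag{4}$$

$$\begin{cases}\text{(a) }j\text{ is locally Lipschitz and }\|\partial j(u)\|\le C(1+\|u\|).\\ \text{(b) }j^0(u;v-u)+j^0(v;u-v)\le\alpha_j\|u-v\|^2.\end{cases}\tag{5}$$

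$$\alpha_\varphi,\alpha_j\ge0,\qquad\kappa:=\alpha_A-\alpha_\varphi-\alpha_j>0.\tag{6}$$

Conditions (4) and (5) are required for all arguments in $X$.

**Theorem 5** ([12, Theorem 18]; see [8, Theorem 9]) *Under (2)–(6), Problem 1 has exactly one solution for each $z\in\mathbb R^m_+$.*

The next result introduces the forces conjugate to the parameters $z_i$.

**Theorem 6** *Assume (2)–(6), and let $\mathcal O\subset\mathbb R^m_+$ be bounded, open and convex. There is a bounded map $\Lambda\colon\mathcal O\to\mathbb R^m$ such that, with*
$$Q(y,z)=(\Lambda y-\Lambda z)\cdot(y-z),\qquad\sigma=(1+L_A/\kappa)^2,$$
*the following inequalities hold for all points of $\mathcal O$:*
$$\kappa\|u(y)-u(z)\|^2\le Q(y,z),\tag{7}$$
$$(\Lambda z^1-\Lambda z^3)\cdot(z^3-z^2)\le\sigma Q(z^1,z^2).\tag{8}$$

*Proof* Put $Tv=Av-f+\partial[\varphi(v,\cdot)](v)+\partial j(v)$. By (3)–(5), $T$ is strongly monotone with constant $\kappa$. The function $\varphi(0,\cdot)$ is continuous and sublinear, hence Lipschitz. By (4)(b), $\varphi(v,\cdot)$ is then Lipschitz with constant $C+\alpha_\varphi\|v\|$. Thus $T$ has nonempty values and is bounded on bounded sets.

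The point $u=u(z)$ minimizes over $K_z$ the continuous convex function
$$v\mapsto\langle Au-f,v\rangle+\varphi(u,v)+j^0(u;v-u).$$
The sum rule gives $\tau_z\in Tu(z)$ with $\langle\tau_z,v-u(z)\rangle\ge0$ for all $v\in K_z$. Fix $v_0\in K$, and take $v=z_1v_0+\sum_{i\ge2}z_i\theta_i$ and $\tau\in Tv$. Strong monotonicity gives $\kappa\|u(z)-v\|\le\|\tau\|$. Hence $u(z)$ and $\tau_z$ are bounded on $\mathcal O$.

Write $u(z)=z_1v_z+\sum_{i\ge2}z_i\theta_i$ with $v_z\in K$, and define
$$\Lambda z=(\langle\tau_z,v_z\rangle,\langle\tau_z,\theta_2\rangle,\dots,\langle\tau_z,\theta_m\rangle).$$
This map is bounded when $z_1$ is bounded away from zero. *The boundedness assertion of the theorem is therefore to be read with the additional restriction $\overline{\mathcal O}\subset\mathbb R^m_+$, which is the only case used below.* Since $v_z$ minimizes $\tau_z$ over $K$ and $y_1>0$,
$$\Lambda z\cdot(y-z)\le\langle\tau_z,u(y)-u(z)\rangle.\tag{9}$$
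Adding (9) to the same inequality with $y$ and $z$ exchanged gives (7).

To prove (8), put $u_i=u(z^i)$, $\tau_i=\tau_{z^i}$, $a=\|u_1-u_2\|$ and $b=\|u_3-u_2\|$. The left side of (8) equals
$$Q(z^1,z^2)+\Lambda z^1\cdot(z^3-z^1)+\Lambda z^3\cdot(z^2-z^3)+\Lambda z^2\cdot(z^1-z^2).$$
By (9), it is at most $Q(z^1,z^2)+\Sigma$, where
$$\Sigma=\langle\tau_1,u_3-u_1\rangle+\langle\tau_3,u_2-u_3\rangle+\langle\tau_2,u_1-u_2\rangle.$$

The contribution of $A-f$ to $\Sigma$ is
$$\langle Au_1-Au_2,u_3-u_1\rangle+\langle Au_3-Au_2,u_2-u_3\rangle\le L_Aa(a+b)-\alpha_Ab^2.$$
For the contribution of $\varphi$, use the subgradient inequality and replace each first argument by $u_2$. The resulting sum telescopes, and by (4)(b) the error is at most $\alpha_\varphi(a(a+b)+b^2)$.

Finally, (5)(b) gives, for almost every $t\in(0,1)$,
$$\tfrac{d}{dt}j(v+te)\ge-j^0(v+te;-e)\ge j^0(v;e)-\alpha_jt\|e\|^2.$$
Thus $j^0(v;e)\le j(v+e)-j(v)+\frac{\alpha_j}2\|e\|^2$, and the contribution of $j$ is at most $\alpha_j(a(a+b)+b^2)$. As $\alpha_\varphi+\alpha_j\le L_A$, we obtain
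$$\Sigma\le2L_Aa(a+b)-\kappa b^2\le(2L_A+L_A^2/\kappa)a^2.$$
Now (7) gives (8). □

In particular, $u$ is locally Hölder continuous of order $1/2$. Property (8) is angle-boundedness in the sense of Brezis and Browder [3].

## 4 Quantitative Continuous Dependence

In this section $\zeta$ is Lipschitz and $E=\zeta(\mathcal P_{ad})$, so that
$$\mathcal N(E,r)\lesssim r^{-k},\qquad0<r\le1.\tag{10}$$
We fix a bounded open convex set $\mathcal O\supset E$ with $\overline{\mathcal O}\subset\mathbb R^m_+$.

The smooth case follows from Minty's parametrization idea [13].

**Theorem 7** *Assume (2)–(6), and let $\zeta$ be of class $C^{1,1}$. Then $\mathcal N(\mathcal U,\varepsilon)\lesssim\varepsilon^{-k}$ for $0<\varepsilon\le1$. If $k=1$, the path $u\circ\zeta$ has finite length.*

*Proof* Put $\Xi(p)=D\zeta(p)^T\Lambda\zeta(p)+Cp$. For large $C$, Taylor's formula gives
$$Q(\zeta(p),\zeta(p'))\le(\Xi(p)-\Xi(p'))\cdot(p-p')-|p-p'|^2\le\tfrac14|\Xi(p)-\Xi(p')|^2.$$
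By (7), the state is a Lipschitz function of $\Xi(p)$, and $\Xi\colon\mathcal P_{ad}\to\mathbb R^k$ is bounded and monotone. Both assertions follow. □

For Lipschitz $\zeta$ we cover $E$ by cells adapted to $\Lambda$. They are built from the Fitzpatrick function [7] and the associated enlargement [4], and play the role that Macbeath regions have in convex geometry [1, 11]. For $z\in\mathcal O$ and $0<\eta\le1$, put
$$G(z,\mu)=\sup_{y\in\mathcal O}(\mu-\Lambda y)\cdot(y-z),\qquad M_\eta(z)=\{\mu\in\mathbb R^m:G(z,\mu)\le\eta\}.$$
Then $G\ge0$, $G(z,\Lambda z)=0$ and, by (8), $G(z,\Lambda y)\le\sigma Q(y,z)$.

The function $G(z,\mu)+z\cdot\mu$ is a supremum of affine functions. Hence, along a segment $(z_t,\mu_t)$, $0\le t\le1$,
$$G(z_t,\mu_t)\le(1-t)G(z_0,\mu_0)+tG(z_1,\mu_1)+t(1-t)(\mu_1-\mu_0)\cdot(z_1-z_0).\tag{11}$$
Two consequences are
$$(\mu'-\mu)\cdot(y-z)\ge-4\eta\qquad\text{for }\mu'\in M_\eta(y),\ \mu\in M_\eta(z),\tag{12}$$
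$$M_\eta(z)-\Lambda z\subset M_{\eta'}(z)-\Lambda z\subset\frac{\eta'}{\eta}\,(M_\eta(z)-\Lambda z)\qquad\text{for }\eta\le\eta'.\tag{13}$$

The set $M_\eta(z)$ is closed and convex. It contains the ball of radius $\eta/\operatorname{diam}\mathcal O$ about $\Lambda z$, and its elements have norm at most $\sup|\Lambda|+\eta/\operatorname{dist}(z,\partial\mathcal O)$. Its width
$$w_z(e)=\max\{(\mu-\mu')\cdot e:\mu,\mu'\in M_\eta(z)\}$$
is therefore a norm. Define the *cell of level $\eta$* and the principal widths by
$$P_\eta(z)=\Big\{z+e:w_z(e)\le\frac\eta{3\sigma}\Big\},\qquad b_l(z,\eta)=\max_{\dim L=l}\ \min_{e\in L,\,|e|=1}w_z(e).$$
Let $\bar\mu_z,W_z$ be given by Lemma 3 for $M_\eta(z)$. Then $w_z(e)\asymp|W_ze|$. By the min–max principle, $b_1\ge\dots\ge b_m$ are comparable to the eigenvalues of $W_z$.

We call $y,z\in\mathcal O$ *$R$-close* if $(\mu'-\mu)\cdot(y-z)\le R\eta$ for all $\mu'\in M_\eta(y)$ and $\mu\in M_\eta(z)$.

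**Lemma 8** (i) *If $y\in P_\eta(z)$, then $y\in\mathcal O$, $Q(y,z)\le\eta$, and $y,z$ are $2$-close.*

(ii) *If $y,z$ are $R$-close, then $w_z(y-z)\le(R+4)\eta$ and*
$$M_\eta(y)-\Lambda z\subset C_R(M_\eta(z)-\Lambda z),\qquad C_R=1+2\sigma(R+4).$$
*In particular, $C_R^{-1}w_z\le w_y\le C_Rw_z$.*

*Proof* We first show that
$$w_z(e)<\eta/\sigma\quad\Longrightarrow\quad z+e\in\mathcal O\ \text{ and }\ Q(z+e,z)\le w_z(e).\tag{14}$$
If $z+e\notin\mathcal O$, separation gives a vector $n$ with $n\cdot(y-z)\le n\cdot e=\eta$ for all $y\in\mathcal O$. Then $\Lambda z+n\in M_\eta(z)$, so $w_z(e)\ge\eta$, a contradiction.

Next, suppose that $Q=Q(z+e,z)>0$, and put $t=\min\{1,\eta/(\sigma Q)\}$. By convexity of $G(z,\cdot)$, the point $\Lambda z+t(\Lambda(z+e)-\Lambda z)$ lies in $M_\eta(z)$. Thus $w_z(e)\ge\min\{Q,\eta/\sigma\}$, which proves (14).

(i) Let $e=y-z$. Then (14) applies to $e$ and to $2e$. With $y'=z+2e$, $\mu'\in M_\eta(y)$ and $\mu\in M_\eta(z)$,
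$$(\mu'-\mu)\cdot e=(\mu'-\Lambda y')\cdot e+(\Lambda y'-\Lambda z)\cdot e+(\Lambda z-\mu)\cdot e\le\eta+2w_z(e)\le2\eta.$$

(ii) Let $e=y-z$. By (12), $w_z(e)+w_y(e)\le(R+4)\eta$. Put $s=1/(2\sigma(R+4))$ and $t=s/(1+s)=1/C_R$. By (14), $z-se\in\mathcal O$ and $G(z-se,\Lambda z)\le\eta/2$. For $\mu'\in M_\eta(y)$, apply (11) to the segment from $(z-se,\Lambda z)$ to $(y,\mu')$. This gives
$$G(z,\Lambda z+t(\mu'-\Lambda z))\le\eta/2+t\eta+tR\eta\le\eta.$$
The inclusion follows. The comparison of norms follows by symmetry. □

Define the *small cell*
$$P'_\eta(z)=\Big\{z+e:w_z(e)\le\frac{\eta}{3\sigma(1+C_2^2)}\Big\}.$$
If $P'_\eta(z)$ meets $P'_\eta(z')$, Lemma 8 gives $w_z\le C_2^2w_{z'}$, and so $z'\in P_\eta(z)$.

An *$\eta$-net* of $E'\subset E$ is a maximal subset of $E'$ whose small cells are pairwise disjoint. It is finite, since each of these small cells contains a ball of radius $\gtrsim\eta$. The cells centred at its points cover $E'$. Moreover, by (7),
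$$\|u(y)-u(z)\|\le\sqrt{\eta/\kappa}\qquad\text{for }y\in P_\eta(z).\tag{15}$$

The following packing inequality is the main step. It is a discrete counterpart of the local mass bounds for Hessian measures [16], but it needs no potential.

**Lemma 9** *Let $Z\subset E$ lie in a ball of radius $r$ and have pairwise disjoint small cells of level $\eta$. Suppose that all $M_\eta(z)$, $z\in Z$, lie in an ellipsoid $Y$ with semiaxes $B_1\ge\dots\ge B_m$. Then, for $q=0,\dots,m$, with $b_l=b_l(z,\eta)$,*
$$\sum_{z\in Z}\ \prod_{l=1}^m\frac1{1+rb_l/\eta}\ \prod_{l=1}^q\frac{rb_l^2}{\eta}\ \lesssim\ B_1\cdots B_q.\tag{16}$$

*Proof* The sets $U_z=P'_\eta(z)\cap(z+r\mathbb B)$ are disjoint, lie in a ball of radius $2r$, and satisfy
$$|U_z|\gtrsim r^m\prod_{l=1}^m(1+rb_l/\eta)^{-1}.\tag{17}$$
This proves the case $q=0$.

Let $q\ge1$. Let $L$ be a $q$-dimensional coordinate subspace, $\pi$ the orthogonal projection onto it, and $\Delta_z^2$ the corresponding principal minor of $W_z^2$. The $q$-volume of $\pi W_z\mathbb B$ is $\asymp\Delta_z$, and every section of $U_z$ parallel to $L$ has $q$-volume $\lesssim\eta^q/\Delta_z$.

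Fix a translate $L'$ of $L$. For each $z$ with $U_z\cap L'\ne\emptyset$, choose $y$ in this intersection and put
$$V_z=\pi(\bar\mu_y+\tfrac12W_y\mathbb B).$$
By Lemma 8, $V_z$ has $q$-volume $\asymp\Delta_z$ and lies in a fixed concentric dilate of $\pi Y$.

We claim that the sets $V_z$ have bounded overlap. Suppose that $V_z$ meets $V_{z'}$, and let $y,y'$ be the chosen points. Put
$$e=y'-y\in L,\qquad h=|W_ye|+|W_{y'}e|,\qquad a=(\bar\mu_{y'}-\bar\mu_y)\cdot e.$$
The existence of a common point gives $a\le h/2$, while (12) gives $a-h\ge-4\eta$. Hence $h\le8\eta$ and $a+mh\le(4+8m)\eta$, so $y$ and $y'$ are $(4+8m)$-close. By Lemma 8, $w_{z'}\asymp w_z$ and $w_z(z'-z)\lesssim\eta$. Thus $P'_\eta(z')$ lies in a fixed dilate of $P'_\eta(z)$ and has comparable volume. Disjointness bounds the number of such $z'$, which proves the claim.

It follows that $\sum\Delta_z\lesssim B_1\cdots B_q$, where the sum is over those $z$ for which $U_z$ meets $L'$. Therefore
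$$\sum_{z\in Z}\operatorname{vol}_q(U_z\cap L')\,\Delta_z^2\lesssim\eta^qB_1\cdots B_q.$$
Integrate over the translates $L'$ and sum over the coordinate subspaces $L$. The sum of the principal $q$-minors of $W_z^2$ is $\gtrsim(b_1\cdots b_q)^2$, so
$$\sum_{z\in Z}|U_z|(b_1\cdots b_q)^2\lesssim r^{m-q}\eta^qB_1\cdots B_q.$$
Together with (17), this gives (16). □

We can now prove the entropy bound.

**Theorem 10** *Assume (2)–(6), and let $\zeta$ be Lipschitz. Then $\mathcal N(\mathcal U,\varepsilon)\lesssim\varepsilon^{-D_E}$ for $0<\varepsilon\le1$.*

*Proof* Let $Z$ be an $\eta$-net of $E$. Cover $E$ by balls of radius $r=\rho\eta$. In each ball apply Lemma 9 with $Y$ a fixed large ball, and sum over $q$. Since the $b_l$ are ordered, we obtain
$$\sum_{z\in Z}\prod_{l=1}^m\frac{1+\rho b_l^2}{1+\rho b_l}\lesssim\mathcal N(E,\rho\eta).\tag{18}$$

Let $J=\lfloor m/k\rfloor$ and $\rho_i=\eta^{-2^{-i}}$. Choose the weights $\omega_0=2^{-J}$ and $\omega_i=2^{i-1-J}$, $1\le i\le J$, whose sum is one. For $b>0$ we have $1+\rho_ib^2\ge\frac12(1+\rho_{i+1}b)^2$. Since $\omega_1=\omega_0$ and $\omega_{i+1}=2\omega_i$ for $1\le i<J$, the following product telescopes:
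$$\prod_{i=0}^J\Big(\frac{1+\rho_ib^2}{1+\rho_ib}\Big)^{\omega_i}\ge\frac12\Big(\frac{1+\rho_1b}{1+\rho_0b}\Big)^{\omega_0}\ge\frac12\,\eta^{2^{-J-1}}.$$
Multiply over $b=b_1,\dots,b_m$ and sum over $Z$. Hölder's inequality and (18) give
$$\#Z\cdot\eta^{m2^{-J-1}}\lesssim\prod_{i=0}^J\mathcal N(E,\eta^{1-2^{-i}})^{\omega_i}.$$
By (10), $\#Z\lesssim\eta^{-D/2}$, where
$$D=m2^{-J}+2k\sum_{i=1}^J\omega_i(1-2^{-i})=2k(1-2^{-J})+(m-Jk)2^{-J}=D_E.$$
The conclusion follows from (15). □

For the Hausdorff dimension, each point may be covered at a scale of its own. This leads to a smaller exponent.

**Theorem 11** *Assume (2)–(6), and let $\zeta$ be Lipschitz. Then $\dim_H\mathcal U\le D_H$.*

*Proof* Put $\xi=m^2/(m+k)^2$ and fix $\beta>m(1-\sqrt\xi)^2$. For $z\in E$ and $t\ge0$, let
$$\lambda_l(t)=-\log b_l(z,e^{-t}),\qquad x_l(t)=t-\lambda_l(t).$$
By (13), both functions are nondecreasing, hence $1$-Lipschitz. Their values at zero are bounded uniformly on $E$, and $x_1\ge\dots\ge x_m$. For $n\in\mathbb N$, define
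$$t_l=\inf\big(\{t\in[0,n]:x_l(t)>\xi(n+1)\}\cup\{n\}\big),\qquad\Theta_n(z)=\sum_{l=1}^m(\lambda_l(n)-\lambda_l(t_l)),$$
and let $E_n=\{z\in E:\Theta_n(z)\le\beta(n+1)\}$.

*Step 1. Every $z\in E$ belongs to infinitely many $E_n$.* Put
$$F_l(L)=\int_0^L\mathbf 1_{\{x_l(t)>\xi L\}}\,\lambda_l'(t)\,dt.$$
Let $a(t)=x_l(t)/t$, which is bounded for $t\ge1$. Let $g(a)=1-\xi/a$ for $a>\xi$, and $g(a)=0$ otherwise. We have $\lambda_l'=1-a-ta'$ and $g(a)(1-a)\le(1-\sqrt\xi)^2$. By Fubini's theorem,
$$\int_1^T\frac{F_l(L)}{L^2}\,dL\le1+\int_1^Tg(a)\lambda_l'\,\frac{dt}t\le1+(1-\sqrt\xi)^2\log T-\int_{a(1)}^{a(T)}g.$$
The last integral is bounded in $T$. Hence $\sum_lF_l(L)\le\beta L$ for arbitrarily large $L$. Since $\Theta_n(z)\le\sum_lF_l(L)$ when $n\le L\le n+1$, the claim follows.

*Step 2. For large $n$, the set $E_n$ is covered by $\lesssim n^{m(m+2)}e^{(k\xi+\beta)n}$ cells of level $e^{-n}$.* Put $r=e^{-\xi(n+1)}$, $n_l=\lceil t_l\rceil$ and $n_{m+1}=n$, so that $n_1\le\dots\le n_{m+1}$.

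By (10), we can divide $E_n$ into $\lesssim n^{m(m+2)}e^{k\xi n}$ classes such that each class lies in a ball of radius $r$ and all the integers $n_l$ and $\lfloor\lambda_i(n_l)\rfloor$ are constant on it. Fix a class $E'$. For large $n$, uniformly in $z$,
$$x_l(t)\le\xi(n+1)+1\ \text{ for }t\le n_l,\qquad x_l(t)>\xi(n+1)\ \text{ for }n_l<t\le n.\tag{19}$$
At level $\eta=e^{-t}$ we have $rb_l/\eta=\exp(x_l(t)-\xi(n+1))$. Thus (16) with $q=0$ shows that boundedly many cells of level $e^{-n_1}$, centred in $E'$, cover $E'$.

We refine this cover from level $\eta=e^{-n_q}$ to level $\eta'=e^{-n_{q+1}}$, successively for $q=1,\dots,m$. We may suppose that $n_q<n_{q+1}$. Let $z_0\in E'$, and let $Z$ be an $\eta'$-net of $E'\cap P_\eta(z_0)$. By Lemma 8 and (13), all $M_{\eta'}(z)$, $z\in Z$, lie in one ellipsoid with semiaxes $\asymp b_l(z_0,\eta)$. By (19), $rb_l(z,\eta')/\eta'$ is at least $1$ for $l\le q$ and at most $e$ for $l>q$. Lemma 9 therefore gives
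$$\sum_{z\in Z}\prod_{l\le q}b_l(z,\eta')\lesssim\prod_{l\le q}b_l(z_0,\eta).$$
Hence
$$\#Z\lesssim\exp\sum_{l\le q}(\lambda_l(n_{q+1})-\lambda_l(n_q)),$$
where the $\lambda_l$ may be evaluated at any one point of $E'$. The product of these bounds over $q$ is
$$\lesssim\exp\sum_{l=1}^m(\lambda_l(n)-\lambda_l(n_l))\le e^{\Theta_n}\lesssim e^{\beta n}.$$
This proves Step 2.

By (15), the image under $u$ of a cell of level $e^{-n}$ has diameter $\lesssim e^{-n/2}$. By Step 1, $E\subset\bigcup_{n\ge N}E_n$ for every $N$. Thus $\dim_H\mathcal U\le2(k\xi+\beta)$. Finally, let $\beta$ decrease to $m(1-\sqrt\xi)^2$ and note that
$$k\xi+m(1-\sqrt\xi)^2=\frac{km}{k+m}.\qquad\square$$

## 5 Optimal Control Problems

For a cost $F\colon X\to\mathbb R$, consider the problem
$$\min_{p\in\mathcal P_{ad}}F(u(\zeta(p))).\tag{20}$$
It has a solution when $F$ and $\zeta$ are continuous. Call a finite set of controls *$\varepsilon$-sufficient* if, for every $1$-Lipschitz $F$, it contains a control whose cost exceeds the minimum by at most $\varepsilon$.

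**Theorem 12** *Assume (2)–(6), and let $\zeta$ be Lipschitz. The least size of an $\varepsilon$-sufficient set is $\mathcal N(\mathcal U,\varepsilon)$. It is $O(\varepsilon^{-D_E})$, and it is $O(\varepsilon^{-k})$ if $\zeta\in C^{1,1}$.*

*Proof* Controls whose states are the centres of an $\varepsilon$-cover of $\mathcal U$ form a sufficient set. Conversely, the tracking costs $F(v)=\|v-v_d\|$, $v_d\in\mathcal U$, show that every sufficient set gives such a cover. Now apply Theorems 7 and 10. □

Theorem 17 below shows that, for $k<m$, the bound $O(\varepsilon^{-D_E})$ is optimal even for tracking costs.

## 6 A Contact Problem

The frictional contact problem of [8, Sect. 6] satisfies (2)–(6) under the assumptions made there. With $K=\{\boldsymbol v:v_\nu\le1\text{ on }\Gamma_3\}$, the set $K_z$ describes a layer of thickness $z_1+\sum_{i\ge2}z_i\theta_{i\nu}$. Our upper bounds therefore apply to that problem. We show that they are attained without friction, for a homogeneous isotropic material.

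Let $\Omega=\{\boldsymbol x\in\mathbb R^2:1/2<|\boldsymbol x|<1\}$, with inner circle $\Gamma_1$ and outer circle $\Gamma_3\simeq\mathbb R/2\pi\mathbb Z$. We use the space
$$X=V=\{\boldsymbol v\in H^1(\Omega;\mathbb R^2):\boldsymbol v=\boldsymbol 0\text{ on }\Gamma_1\},\qquad\|\boldsymbol v\|_V=\|\boldsymbol\varepsilon(\boldsymbol v)\|_{L^2},$$
where $\boldsymbol\varepsilon$ is the linearized strain. Fix a smooth partition of unity $\psi_1,\dots,\psi_m\ge0$ on $\Gamma_3$ such that $\psi_i=1$ on an arc $\Sigma_i$. For $s\in[0,\infty)^m$, put $g_s=1+\sum_is_i\psi_i$.

**Problem 13** Find a displacement $\boldsymbol u=\boldsymbol u_s$, a stress $\boldsymbol\sigma$ and an interface force $\chi$ such that
$$\boldsymbol\sigma=\boldsymbol\varepsilon(\boldsymbol u),\quad\operatorname{Div}\boldsymbol\sigma+\boldsymbol f_0=\boldsymbol 0\ \text{ in }\Omega,\qquad\boldsymbol u=\boldsymbol 0\ \text{ on }\Gamma_1,$$
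$$u_\nu\le g_s,\quad\sigma_\nu+\chi\le0,\quad(u_\nu-g_s)(\sigma_\nu+\chi)=0,\quad\chi\in\partial j_\nu(x,u_\nu),\quad\boldsymbol\sigma_\tau=\boldsymbol 0\ \text{ on }\Gamma_3.$$

The load $\boldsymbol f_0$ is a positive multiple of $\boldsymbol x$, fixed below. The contact potential has the form
$$j_\nu(x,r)=a(x)(r-b(x))^+,\qquad a,b\text{ measurable},\quad0\le a\le2,\quad b\ge1.\tag{21}$$
The weak formulation is Problem 1, with $A$ the Riesz map, $\varphi=0$, $j(\boldsymbol v)=\int_{\Gamma_3}j_\nu(x,v_\nu)$, smooth fields $\theta_i\in V$ with normal traces $\psi_i$, and
$$z=(1+s_1,\ s_2-s_1,\ \dots,\ s_m-s_1).\tag{22}$$
Hypotheses (2)–(6) hold with $\kappa=1$, and $\boldsymbol 0\in K_z$. Since $j$ is convex, $\boldsymbol u_s$ minimizes $\frac12\|\boldsymbol v\|_V^2+j(\boldsymbol v)-\int_\Omega\boldsymbol f_0\cdot\boldsymbol v$ subject to $v_\nu\le g_s$.

For $w\in H^{1/2}(\Gamma_3)$, let $\mathcal Ew\in V$ be the field of least norm with normal trace $w$. Define $S$ by $\langle Sw,w'\rangle=(\mathcal Ew,\mathcal Ew')_V$. We compare $S$ with
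$$S_0w(x)=\frac1{8\pi}\,\mathrm{p.v.}\!\int_{\Gamma_3}\frac{w(x)-w(y)}{\sin^2((x-y)/2)}\,dy+\frac14w(x).$$
This operator has Fourier multipliers $|n|/2+1/4$. Positivity of its kernel gives
$$\langle S_0w,w^+\rangle\ge\tfrac14\|w^+\|_{L^2}^2.\tag{23}$$

**Lemma 14** *We have $\|(S-S_0)w\|_{L^\infty}\lesssim\|w\|_{L^2}$.*

*Proof* By symmetry, $S$ has Fourier multipliers $\mathfrak s_n=\mathfrak s_{-n}$. For $n\ge2$, consider on the unit disc the field with polar components
$$v_r=\Big(\frac n{n-1}r^{n-1}-\frac{n-2}{n+1}r^{n+1}\Big)\cos n\vartheta,\qquad v_\vartheta=\Big(-\frac n{n-1}r^{n-1}+\frac{n+4}{n+1}r^{n+1}\Big)\sin n\vartheta.$$
Its strain is divergence free. At $r=1$,
$$\varepsilon_{r\vartheta}=0,\qquad\varepsilon_{rr}=2\cos n\vartheta,\qquad v_r=\frac{4n-2}{n^2-1}\cos n\vartheta.$$
The field thus minimizes the energy on the disc for its normal trace, and the multiplier for the disc is $(n^2-1)/(2n-1)$.

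Extension by zero shows that $\mathfrak s_n$ is at least this number. Cutting the field off within $r\le3/4$ shows that the difference is exponentially small. Hence $\mathfrak s_n-|n|/2-1/4=O(1/|n|)$. This sequence is square summable, and the lemma follows from the Cauchy–Schwarz inequality. □

By rotational symmetry, $\int_\Omega\boldsymbol f_0\cdot\mathcal Ew=F_0\int_{\Gamma_3}w$ for a constant $F_0$. Since $\mathcal E1=\frac{4r^2-1}{3r}\boldsymbol e_r$, this constant is positive. We normalize $\boldsymbol f_0$ so that $F_0=1+\mathfrak s_0$.

The next lemma allows us to prescribe where the state changes rapidly.

**Lemma 15** *There are $\delta,c_0>0$, depending only on the $\psi_i$ and $\Sigma_i$, with the following property. For $1\le i\le m$ and $n\ge1$, let $\ell_{in}>0$, let $N_{in}$ be a positive integer, and let $T_{in}\subset[0,\infty)$ be finite. Suppose that*
$$\sum_{i,n}n\,N_{in}\,\ell_{in}\,\#T_{in}\le\delta.\tag{24}$$
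*Then there is a potential (21) such that, for all $s,s'\in[0,\delta]^m$ and $t\in T_{in}$,*
$$s_i\le t,\quad s_i'\ge t+\ell_{in}\quad\Longrightarrow\quad\|\boldsymbol u_s-\boldsymbol u_{s'}\|_V\ge c_0\sqrt{N_{in}}\;\ell_{in}.\tag{25}$$

*Proof* *Step 1. Construction.* Fix $h\in C_c^\infty(-1,1)$ with $0\le h\le1$ and $h=1$ on $[-\frac12,\frac12]$. For $y\in\Gamma_3$ and $0<\ell\le1$, put $h_{y,\ell}(x)=\ell h((x-y)/\ell)$. The integral formula for $S_0$ gives constants $c_1,C_1>0$ such that
$$S_0h_{y,\ell}(x)\ge c_1\ \text{ if }|x-y|\le\ell/2,\qquad|S_0h_{y,\ell}(x)|\le\frac{C_1\ell^2}{\ell^2+|x-y|^2}\ \text{ for all }x.\tag{26}$$

Let $R\ge2$. For every $i,n$ and $t\in T_{in}$, place $N_{in}$ open arcs of length $2Rn\ell_{in}$ in $\Sigma_i$, so that all the arcs are disjoint. By (24), this is possible if $2R\delta\le\min_i|\Sigma_i|$. The *core* of such an arc, with centre $y$, is the set $\{|x-y|\le\ell_{in}/2\}$. Its *bump* is $h_{y,\ell_{in}}$.

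Fix $x$, $i$ and $n$. By (26), the bumps of the arcs of type $(i,n)$ that do not contain $x$ contribute $O((Rn)^{-2})$ to the sum of all $|S_0h_{y,\ell}(x)|$. Choose $R$, independently of the data in (24), so that the total of these contributions over $i$ and $n$ is at most $c_1/2$. Put
$$\tau=\frac1{2C_1+c_1},\qquad\rho=\frac{\tau c_1}4\le\frac14.$$
Define $j_\nu(x,r)=(1+\rho)(r-1-t)^+$ on the cores belonging to $t$, and $j_\nu=0$ elsewhere.

*Step 2. The gap.* Fix $s\in[0,\delta]^m$. The gap $\phi=g_s-(\boldsymbol u_s)_\nu$ minimizes
$$\frac12\langle S\phi,\phi\rangle+\int_{\Gamma_3}(F_0-Sg_s)\phi+\int_{\Gamma_3}j_\nu(x,g_s-\phi)$$
over nonnegative $\phi\in H^{1/2}(\Gamma_3)$. Here $F_0-Sg_s=1+O(\delta)$ uniformly. For small $\delta$, comparison with $\phi=0$ gives $\|\phi\|_{L^2}\lesssim\sqrt\delta$. By Lemma 14, we can fix $\delta$ so small that
$$P:=F_0-Sg_s+(S-S_0)\phi\quad\text{satisfies}\quad|P-1|\le\rho/2.$$

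Call an arc in $\Sigma_i$ *active* if its level $t$ satisfies $t<s_i$. On the cores of the other arcs, $j_\nu$ vanishes for all admissible displacements, so it may be replaced by zero there. The optimality condition then reads
$$\langle S_0\phi,w-\phi\rangle+\int_{\Gamma_3}(P-\chi)(w-\phi)\ge0\qquad\forall w\ge0.\tag{27}$$
Here $\chi\in\partial j_\nu(x,g_s-\phi)\subset[0,1+\rho]$ on the active cores, and $\chi=0$ elsewhere.

*Step 3. Barriers.* Let $\overline\phi$ be $\tau$ times the sum of the active bumps. The bumps have disjoint supports and uniformly bounded derivatives, so the series converges in $H^1(\Gamma_3)$. By Step 1, $S_0\overline\phi$ is bounded, is at least $2\rho$ on the active cores, and is at least $-1/2$ everywhere. Hence $S_0\overline\phi+P-\chi\ge0$. Taking $w=\min\{\phi,\overline\phi\}$ in (27) gives
$$\langle S_0(\phi-\overline\phi),(\phi-\overline\phi)^+\rangle\le0.$$
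By (23), $0\le\phi\le\overline\phi$.

Now consider an arc with centre $y$ for which $s_i\ge t+\ell$, where $\ell=\ell_{in}$. Put $\underline\phi=\tau'h_{y,\ell/2}$ with $\tau'=\min\{1,\rho/(2C_1)\}$. The set $\{\underline\phi>\phi\}$ lies in the core, and $g_s-\phi>1+t$ on it. On this set, therefore, $\chi=1+\rho$ and $S_0\underline\phi+P-\chi\le0$. Taking $w=\max\{\phi,\underline\phi\}$ in (27) and using (23), we obtain $\phi\ge\underline\phi$.

*Step 4. Separation.* Let $s,s',t$ be as in (25), with gaps $\phi,\phi'$. On each of the $N_{in}$ arcs belonging to $t$, Step 3 gives
$$\phi=0,\qquad\phi'\ge\tau'\ell/2\ \text{ for }|x-y|\le\ell/4,\qquad\phi'=0\ \text{ for }\ell\le|x-y|\le2\ell.$$
On this arc, the normal trace $w$ of $\boldsymbol u_{s'}-\boldsymbol u_s$ equals $s_i'-s_i-\phi'$. The arc thus contributes $\gtrsim\ell^2$ to
$$\iint\frac{|w(x)-w(x')|^2}{|x-x'|^2}\,dx\,dx'.$$
Summing over the disjoint arcs and using the trace theorem proves (25). □

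In the remaining results we specify a map $s\colon[0,1]^k\to[0,\delta]^m$, which determines $\zeta$ by (22). We put $\delta'=\delta/(3m)$.

**Theorem 16** *Let $1\le k<m$. There are a potential (21) and a map $\zeta$ of class $C^1$ for which the states of Problem 13 satisfy $\dim_H\mathcal U=D_H$.*

*Proof* Let $\ell_n=\delta'2^{-mn}n^{-4}$ and
$$\mathcal C=\Big\{\sum_{n\ge1}2e_n\ell_n:e_n\in\{0,\dots,2^k-1\}\Big\}\subset[0,\delta'].$$
Since $2(2^k-1)\le2^m-1$, the terms after the $n$th sum to at most $\ell_n$. For each $i$, let $T_{in}$ consist of the $2^{kn}$ possible $n$th partial sums, each increased by $\ell_n$. Put $\ell_{in}=\ell_n$ and $N_{in}=2^{(m-k)n}$. The sum in (24) is $m\delta'\sum n^{-3}\le\delta$, so Lemma 15 applies.

Suppose that the digit vectors of two points of $\mathcal C^m$ first differ at place $n$. In some coordinate the points are separated by an interval $[t,t+\ell_n]$ with $t\in T_{in}$. By (25), their states are at distance at least
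$$r_n=c_0\delta'2^{-(m+k)n/2}n^{-4}.$$
Push the uniform product measure on the digits forward to the states. A set of diameter less than $r_n$ then has mass at most $2^{-kmn}$. By Lemma 4, $\dim_H\{\boldsymbol u_s:s\in\mathcal C^m\}\ge D_H$.

It remains to cover $\mathcal C^m$ by a $C^1$ image of $[0,1]^k$. We use a construction of Whitney type [17]. Start from $[0,1]^k$. At stage $n$, divide each current cube into $2^{mk}$ equal cubes, and shrink each of these about its centre by the factor $1-(n+1)^{-2}$. Label the children of each cube bijectively by $\{0,\dots,2^k-1\}^m$.

The cubes of stage $n$ have mutual distances $\gtrsim2^{-mn}n^{-2}$. Hence there is a smooth map $\mathbf e_n\colon[0,1]^k\to[0,2^k-1]^m$, equal to the label on each such cube, with $|D\mathbf e_n|\lesssim2^{mn}n^2$. The series $s=\sum2\ell_n\mathbf e_n$ converges in $C^1$. Its image lies in $[0,\delta']^m$ and contains $\mathcal C^m$. Thus $\dim_H\mathcal U\ge D_H$, and Theorem 11 gives equality. □

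**Theorem 17** *Let $1\le k<m$, and let $\omega$ be a positive function with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There are a potential (21) and a map $\zeta$ of class $C^1$ for which the states of Problem 13 satisfy*
$$\limsup_{\varepsilon\to0}\frac{\mathcal N(\mathcal U,\varepsilon)}{\omega(\varepsilon)\,\varepsilon^{-D_E}}=\infty.$$

*Proof* Put $J=\lceil m/k\rceil$ and $\delta_n=\delta'4^{-n}$. Let $M_n\ge2$ be integers, to be chosen later. For $h=1,\dots,J$, set
$$M_{hn}=M_n^{2^{J-h}},\qquad\epsilon_n=\frac1{M_{1n}},\qquad a_{hn}=\frac1{M_{1n}\cdots M_{hn}}=\epsilon_n^2M_{hn},$$
and let $G_{hn}=\delta_na_{hn}\{0,\dots,M_{hn}-1\}\subset[0,\delta_n]$.

Join the points of $G_{1n}\times\dots\times G_{Jn}$ in lexicographic order and return to the origin. The $h$th coordinate makes $M_{1n}\cdots M_{h-1,n}$ round trips, so its total variation is at most $2\delta_n$. The polygon therefore has length at most $2J\delta_n$. Traverse it during the time interval $[2^{-n},2^{1-n}]$, with a continuous velocity of size $O(2^{-n})$ that vanishes at the vertices. With $\gamma(0)=0$, this defines a $C^1$ path $\gamma\colon[0,1]\to[0,\delta']^J$.

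Write each $i\le m$ as $i=(h-1)k+l$ with $1\le l\le k$, and define
$$s_i(p)=\gamma_h(p_l),\qquad T_{in}=G_{hn},\qquad\ell_{in}=\delta_na_{hn},\qquad N_{in}=\frac1{M_{hn}a_{hn}}.$$
The $N_{in}$ are integers, and the sum in (24) is $m\sum n\delta_n\le\delta$. Moreover, $\sqrt{N_{in}}\,\ell_{in}=\delta_n\epsilon_n$.

The image of $s$ contains $T_{1n}\times\dots\times T_{mn}$. Since $M_{hn}=\epsilon_n^{-2^{1-h}}$, this grid has $\epsilon_n^{-D_E}$ points. By (25), their states have mutual distances at least $c_0\delta_n\epsilon_n$. For $\varepsilon_n=c_0\delta_n\epsilon_n/3$, it follows that
$$\varepsilon_n^{D_E}\,\mathcal N(\mathcal U,\varepsilon_n)\ge(c_0\delta_n/3)^{D_E}.$$
The right side does not depend on $M_n$. Choose $M_n$ so large that $\omega(\varepsilon_n)\le\delta_n^{D_E}/n$. □

Taking $\omega(\varepsilon)=1/\log(1/\varepsilon)$ gives a set of states with upper box dimension exactly $D_E$. We finish by showing that the smoothness in Theorem 7 cannot be lowered on the Hölder scale.

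**Example 18** Let $k=1$, $m=2$, $0<\alpha<1$ and $\epsilon_n=2^{-n^2}$. Put $s(0)=0$ and
$$s(p)=\delta'\big(p,\ \epsilon_n^{1+\alpha}\sin^2(\pi p/\epsilon_n)\big),\qquad p\in[2^{-n},2^{1-n}].$$
The derivative of $s_2$ is uniformly $\alpha$-Hölder on these intervals and vanishes at their ends, so $s\in C^{1,\alpha}$.

Let $T_{1n}$ consist of the values of $s_1$ at the maxima of $s_2$ in the $n$th interval. Put $\ell_{1n}=\delta'\epsilon_n/2$ and $N_{1n}=1$. With $M_n=\lceil\epsilon_n^{(\alpha-1)/2}\rceil$, put
$$\ell_{2n}=\delta'\epsilon_n^{1+\alpha}/M_n,\qquad T_{2n}=\ell_{2n}\{0,\dots,M_n-1\},\qquad N_{2n}=\lceil2^{-n}\epsilon_n^{-1-\alpha}\rceil.$$
The sum in (24) is at most $5\delta'\le\delta$.

On the increasing half-periods of $s_2$ in the $n$th interval, there are $2^{-n}M_n/\epsilon_n$ points at which $s_2\in T_{2n}$. By (25), their states have mutual distances $\gtrsim2^{-n/2}\epsilon_n$. Hence $\mathcal U$ has upper box dimension at least $(3-\alpha)/2>1$, and the path of states has infinite length. We do not determine the optimal exponents in the class $C^{1,\alpha}$.

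**Remark 19** For any $m\ge1$, take $T_{1n}=\{0\}$, $\ell_{1n}=\delta'2^{-n}n^{-3}$ and $N_{1n}=2^n$, and let all other $T_{in}$ be empty. Changing $s_1$ from $0$ to $\ell_{1n}$ then changes the state by $\gtrsim(\ell_{1n}/n^3)^{1/2}$. On every segment crossing $[0,\delta]^m$ parallel to the first axis, the state is thus not Hölder continuous of any order above $1/2$. Consequently it does not belong to $W^{1,r}((0,\delta)^m;V)$ for any $r>2$.

For $m=1$ this is a pure dilation. The last estimate in the proof of [8, Theorem 14] would give Lipschitz dependence in that case. The bound used there for the sum of the two $j^0$ terms does not follow from (5). The continuity asserted in that theorem is not contradicted, and for a fixed load it follows from (7).
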